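\documentclass[leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\noindent{\bf #1.} }{\hfill$\bullet$\medskip}
\newcommand{\ima}{\mathrm{i}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The spectra of the finite sections of multiplication by $z$ on triangles and convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the finite sections of multiplication by $z=x+\ima y$ with respect to the bivariate orthogonal polynomials of total degree less than $n$. On any triangle with any Jacobi weight, we factor the characteristic polynomial into values of Heun polynomials. We deduce that the eigenvalues have a limit distribution, given by elliptic integrals and independent of the Jacobi parameters. Its support is the whole triangle, so the spectra reconstruct the range of the multiplier. However, it is never the distribution that governs real multipliers. On the equilateral triangle with constant weight, a fixed proportion of the eigenvalues is collinear for large $n$.

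These eigenvalues were proposed as interpolation nodes by Vioreanu and Rokhlin. We prove that their Lebesgue constants grow at least exponentially on every triangle with a Jacobi weight, and faster than any power of $n$ on every planar convex body with constant weight.
\end{abstract}

\section{Introduction}\label{sec:1}

This paper starts from a question studied by Morrison \cite{Mo} and Serra-Capizzano \cite{SC}. Let $M[\phi]$ be multiplication by $\phi$ on $L^2_w(K)$, and let $M_n[\phi]$ be its finite section on the polynomials of degree less than $n$. Do the spectra of the matrices $M_n[\phi]$ converge to the range of $\phi$, and with which distribution? In \cite{SC} the interval and the cube with separable weights are treated by reduction to Toeplitz sequences. General domains and non-separable weights are left open, and the eigenvalues of complex multipliers are singled out as a difficulty.

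We study the most basic problem in which these difficulties occur together: $K\subset\C$ is a convex body and $\phi(z)=z$. For continuous real multipliers and the weights considered here, the eigenvalues are distributed as $\phi$ with respect to the pluripotential equilibrium measure $\omega_K$. This follows from \cite{BBW} and is not used below. The usual passage to complex symbols, due to Tilli \cite{Ti}, requires a range with empty interior, and so says nothing about $\phi=z$. Indeed, on a centered disc with constant weight, rotational symmetry forces all the eigenvalues of $M_n[z]$ to vanish.

The same matrices arise in numerical analysis. Vioreanu and Rokhlin \cite{VR} showed that the eigenvalues of $M_n[z]$ lie in $K$ (see also \cite{Se}). They found experimentally that these are useful interpolation nodes for moderate $n$, and refined them into quadrature rules by a nonlinear iteration. The resulting nodes on the triangle are used in high order solvers \cite{ABFP,SS}. We know of no earlier result on the limit distribution of the eigenvalues on a triangle, or on the growth of their Lebesgue constants.

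For every triangle and every Jacobi weight we determine the limit distribution $\mu_K$ (Theorem \ref{th:tri}). Its support is $K$, so the range is reconstructed. Its density stays bounded near each inner point of a side, where that of $\omega_K$ blows up, and therefore the Lebesgue constants grow at least exponentially. If the triangle is isosceles with acute apex and the weight is symmetric, interpolation at the eigenvalues is impossible for all large $n$. Finally, on every convex body with constant weight, the Lebesgue constants eventually exceed $\exp(n^{1/700})$ (Theorem \ref{th:conv}). These results concern the eigenvalues themselves, not the refined nodes of \cite{VR}.

The key to the triangle is an exact identity: $\det(\lambda-M_n[z])$ is a product of values of all the degree $n$ polynomial solutions of a Heun equation whose singular points depend on $\lambda$. For fixed singular points, the asymptotics of such polynomials are due to Mart\'{\i}nez-Finkelshtein and Rakhmanov \cite{MR1,MR2} and to Shapiro, Takemura and Tater \cite{ST,STT}. We have to let the singular points move, and to show that the product is not abnormally small along the resulting one-parameter family.

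Section \ref{sec:2} collects the tools. Section \ref{sec:3} treats the triangle and then general convex bodies. Section \ref{sec:4} lists open questions.

\section{Notation and tools}\label{sec:2}

Let $K\subset\C$ be a convex body, that is, a compact convex set with interior points. Let $\Pi_m$ be the space of complex polynomials in $x,y$ of total degree at most $m$. The matrix $M_n[\phi]$ is the compression of $M[\phi]$ to $\Pi_{n-1}\subset L^2_w(K)$, and has size $d_n=n(n+1)/2$. If $p$ is a unit eigenvector of $M_n[z]$ with eigenvalue $\lambda$, then
\begin{equation}\label{eig}
(z-\lambda)p\perp\Pi_{n-1},\qquad \int_K\psi|p|^2w=\psi(\lambda)\quad\mbox{for every real affine }\psi .
\end{equation}
In particular $\lambda\in K$. We denote by $\mu_n$ the normalized counting measure of the eigenvalues, with algebraic multiplicities, and we put
\[
\Lambda_n=\sup\Big\{\max_K|p|:\ p\in\Pi_{n-1},\ |p|\le1\mbox{ at the eigenvalues of }M_n[z]\Big\}.
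\]
This is the Lebesgue constant of interpolation at the eigenvalues. It is infinite exactly when they are not $d_n$ distinct points on which interpolation by $\Pi_{n-1}$ is uniquely solvable.

By the theorem of Berman, Boucksom and Witt Nystr\"om \cite{BBW}, if $\Lambda_n^{1/n}\to1$ along a subsequence, then $\mu_n\to\omega_K$ weakly along it. For a triangle with barycentric coordinates $\xi_1,\xi_2,\xi_3$, the density of $\omega_K$ is a constant multiple of $(\xi_1\xi_2\xi_3)^{-1/2}$ \cite{Ba}.

\subsection{Heun polynomials}

Fix $\alpha_1,\alpha_2,\alpha_3>0$ and put $e_n=n(n-1+\alpha_1+\alpha_2+\alpha_3)$. For distinct $a_1,a_2,a_3\in\C$ and for $b\in\C$, let
\[
A(t)=\prod_i(t-a_i),\qquad \beta(t)=\sum_i\frac{\alpha_i}{t-a_i},\qquad R(t)=\frac{t-b}{A(t)}.
\]
The operator $H_n(a)f=tf-A(f''+\beta f')/e_n$ maps $t^r$ to $(1-e_r/e_n)t^{r+1}$ plus lower terms. Hence it acts on the polynomials of degree at most $n$ as an unreduced Hessenberg matrix. Each eigenvalue $b$ has a one-dimensional eigenspace, spanned by a monic polynomial $S_b$ of degree $n$. This \emph{Heun polynomial} solves
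\begin{equation}\label{heun}
S''+\beta S'=e_nRS .
\end{equation}
By downward recursion, its coefficients are polynomials in $(a,b)$. Its zeros are simple and differ from the $a_i$, since the exponents at $a_i$ are $0$ and $1-\alpha_i$. They lie in the convex hull $\Delta_a$ of $a_1,a_2,a_3$ \cite{Po}.

After a translation making $a_1=0$, the matrix $H_n(a)$ is tridiagonal. As $r/n\to\tau$, the three entries in column $r$ tend to
\begin{equation}\label{tridiag}
1-\tau^2,\qquad (a_2+a_3)\tau^2,\qquad -a_2a_3\tau^2 .
\end{equation}
In particular the eigenvalues are bounded in $n$, locally uniformly in $a$.

\subsection{Critical measures}

In the rest of this section $a$ is a non-collinear triple and $\{i,j,l\}=\{1,2,3\}$. Let $\Gamma(a)$ be the set of those $b$ for which some compactly supported probability measure $\sigma$ satisfies
\[
C_\sigma(t)^2=R(t)\ \mbox{ a.e.},\qquad\mbox{where } C_\sigma(t)=\int\frac{d\sigma(s)}{t-s}.
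\]
The following description is from \cite[Section 8]{MR1}. See also \cite[Proposition 4.2]{MR2} and \cite[Theorem 5 and Proposition 1]{STT}.

\begin{theorem}\label{th:crit}
For $b\in\Gamma(a)$ the measure $\sigma=\sigma_{a,b}$ is unique, and the following facts hold.
\begin{enumerate}
\item For exactly one point $b_*=b_*(a)$, the support is a tree made of three analytic legs joining $b_*$ to $a_1,a_2,a_3$. This is the Chebotarev continuum $T_a$, and $\sigma$ is its equilibrium measure. The legs have masses $m_i(a)>0$ with $m_1+m_2+m_3=1$.
\item $\Gamma(a)$ is the union of three arcs $\kappa\mapsto b_i(a,\kappa)$, $0\le\kappa\le m_i(a)$, which join $a_i$ to $b_*$ and are otherwise disjoint.
\item For $\kappa=0$, $\sigma$ is the arcsine measure of $[a_j,a_l]$. For $0<\kappa<m_i$, the support consists of two disjoint analytic arcs: the \emph{short arc} from $a_i$ to $b$, of mass $\kappa$, and the \emph{long arc} from $a_j$ to $a_l$.
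\end{enumerate}
\end{theorem}

For $\kappa=0$ we take $\{a_i\}$ as the short arc and $[a_j,a_l]$ as the long arc. For $\kappa=m_i$ we take the $i$-th leg as the short arc and the other two legs as the long arc. We write
\[
U(t)=U_{a,i,\kappa}(t)=\int\log|t-s|\,d\sigma_{a,b}(s),\qquad b=b_i(a,\kappa).
\]
Off the support we choose the branch $\sqrt R=C_\sigma$. There $U$ is the real part of the elliptic integral $\int^t\sqrt R$, normalized by $U(t)=\log|t|+o(1)$ at infinity. On either arc, $t(a,\kappa,s)$ denotes the point at $\sigma$-mass $s$ from the initial point.

\begin{lemma}\label{le:crit}
The following facts hold.
\begin{enumerate}
\item Near a point that is not a zero or pole of $R$, let $\zeta$ be a primitive of a holomorphic branch of $\sqrt R$. There the support is either empty or a single line $\re\zeta=c$. In the second case $d\sigma=|d\zeta|/\pi$ and $U=\mathrm{const}+|\re\zeta-c|$. Near a pole $a_j$ we have $U(t)=U(a_j)+|\re\int_{a_j}^t\sqrt R|$.
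\item If $\kappa>0$, then $\supp\sigma\setminus\{a_1,a_2,a_3\}$ lies in the interior of $\Delta_a$.
\item The functions $b_*$ and $m_i$ are continuous. The point $b_i$, the measure, its potential and the two arcs (in the Hausdorff metric) are continuous in $(a,\kappa)$ for $0\le\kappa\le m_i(a)$.
\item Where $\kappa<m_i(a)$, the function $b_i$ extends holomorphically in $(a,\kappa)$, and $t(a,\kappa,s)$ is holomorphic in $a$. If moreover $0$ is an inner point of one of the two arcs, then for nearby parameters
\begin{equation}\label{kink}
U_{a,i,\kappa}(0)=c(a,\kappa)+\pi|\im J(a,\kappa)|,\qquad J=\frac1{\pi\ima}\int^0\sqrt R\,dt .
\end{equation}
Here the integral starts at the initial point of the arc, $J$ is holomorphic, and $c$ is pluriharmonic in $a$. With the appropriate sign of $J$, the point $0$ lies on the arc if and only if $J$ is real, and then $0=t(a,\kappa,J)$.
\end{enumerate}
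\end{lemma}

\begin{proof}
{\bf Item 1.} The function $U$ is subharmonic and its gradient is $\pm\nabla\re\zeta$ a.e. Hence it is a convex function of $\re\zeta$ with slopes $\pm1$. At a pole the same argument applies in the variable $\sqrt{t-a_j}$, in which $U$ is even.

{\bf Item 2.} Otherwise a supporting line of $\supp\sigma$ touches it at a point other than the $a_i$. Move this point to $0$, with the support in $\im t\ge0$. For small $y>0$,
\[
U(-\ima y)-U(\ima y)=\frac12\int\log\Big(1+\frac{4y\im t}{|t-\ima y|^2}\Big)d\sigma\ge cy\int\im t\,d\sigma .
\]
The left side is $o(y)$, by Item 1 or because $|\nabla U|=|R|^{1/2}$ vanishes at $b$. So the support lies on a line. This is impossible, since it contains $a_1,a_2,a_3$.

{\bf Item 3.} Let $(a^\nu,b^\nu)\to(a,b)$ with $b^\nu\in\Gamma(a^\nu)$. The supports are uniformly bounded, and weak convergence of measures implies $L^1_{\rm loc}$ convergence of their Cauchy transforms. Hence $b\in\Gamma(a)$ and the measures tend to $\sigma_{a,b}$. The potentials converge locally uniformly, because their gradients are bounded in $L^3_{\rm loc}$.

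Remove small discs about $a_1,a_2,a_3,b$; they carry little mass. By Item 1, for large $\nu$ the rest of the support consists of exactly one strand near each arc or leg of $\supp\sigma_{a,b}$. An arc issuing from some $a_i^\nu$ must follow the strand that leaves the corresponding disc, or stay in that disc. Now compare with Theorem \ref{th:crit}. If $b^\nu=b_i(a^\nu,\kappa^\nu)$ and $\kappa^\nu\to\kappa$, then $b=b_i(a,\kappa)$ and the arcs converge. If $b^\nu=b_*(a^\nu)$, then the limit support connects $a_1,a_2,a_3$, so $b=b_*(a)$.

{\bf Item 4.} Let $\gamma$ be a loop closely surrounding the long arc. For nearby parameters, $1-\kappa=(2\pi\ima)^{-1}\oint_\gamma\sqrt R\,dt$. The $b$-derivative of the right side is a constant multiple of
\begin{equation}\label{period}
\oint_\gamma\frac{dt}{A\sqrt R}\ne0 .
\end{equation}
Indeed, this is the period of the holomorphic differential of an elliptic curve over a nontrivial cycle or, if $b=a_i$, a nonzero residue. The implicit function theorem and Item 3 give the claim for $b_i$, and then for $t(a,\kappa,s)$.

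Formula (\ref{kink}) is Item 1. The same formula holds, with the same $c$, at a fixed point $t_1$ near $0$ and off the support. There $U(t_1)$ is the real part of a holomorphic function of $a$. Hence $c$ is pluriharmonic.
\end{proof}

\subsection{Heun polynomials with moving singular points}

For fixed $a$, the next two lemmas are essentially contained in \cite{MR1,MR2,STT}. We need them with $a$ varying, and so we give proofs.

\begin{lemma}\label{le:zeros}
Along a sequence of degrees $n\to\infty$, let $a^{(n)}\to a$, and let $b^{(n)}\to b$ be eigenvalues of $H_n(a^{(n)})$. Then $b\in\Gamma(a)$. The normalized zero counting measures of the Heun polynomials tend to $\sigma_{a,b}$, and the zeros accumulate only on $\supp\sigma_{a,b}\cup\{a_1,a_2,a_3\}$.
\end{lemma}

\begin{proof}
The function $g=S'/(nS)$ satisfies
\begin{equation}\label{ric}
g'/n=e_nn^{-2}R^{(n)}-g^2-\beta^{(n)}g/n .
\end{equation}
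Pass to a subsequence on which the counting measures tend to some $\sigma$, so that $g\to C_\sigma$ in $L^1_{\rm loc}$. Summing over the zeros, $g'/n=-n^{-2}\sum_r(t-t_r)^{-2}$. Thus the integral of $|g'/n|^{3/4}$ over a compact set is $O(n^{-1/2})$. Hence $C_\sigma^2=R$ a.e., which proves the first two claims.

Let $t_0$ lie outside the set in the statement. After a rotation, $c=C_\sigma(t_0)>0$. In a small disc about $t_0$ and for large $n$, the right side of (\ref{ric}) differs from $c^2-g^2$ by less than $c^2/4$ whenever $|g-c|\le c/4$. If $|g-c|=c/4$ and $|\varphi|\le\pi/4$, then $\re(e^{\ima\varphi}(g+c))>c$, so $|g-c|$ decreases in the direction $e^{\ima\varphi}$.

The inequality $|g-c|<c/4$ therefore propagates from any point to the sector $|\varphi|\le\pi/4$ with that vertex, within the disc. Convergence in $L^1_{\rm loc}$ supplies such a point at a fixed small distance to the left of $t_0$. Hence $g$ has no pole in a fixed neighborhood of $t_0$.
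\end{proof}

\begin{lemma}\label{le:branch}
Fix $a^0$ and $0<\eta<\min_i m_i(a^0)$, and put $\kappa_i=m_i(a^0)-\eta$. There is a ball $\mathcal A$ about $a^0$ with the following property. For large $n$ there are sets $I_{i,n}$, consisting of all but $o(n)$ of the integers in $[0,n\kappa_i]$, and holomorphic functions $b_{i,k}$ on $\mathcal A$, $k\in I_{i,n}$, such that:
\begin{enumerate}
\item the $b_{i,k}(a)$ are distinct simple eigenvalues of $H_n(a)$, and $b_{i,k}(a)-b_i(a,k/n)\to0$ uniformly;
\item $b_{i,k}(a)$ is the only eigenvalue near $b_i(a,k/n)$ whose Heun polynomial has exactly $k$ zeros near the short arc;
\item the other eigenvalues approach $\bigcup_i\{b_i(a,\kappa):\kappa\ge\kappa_i\}$, uniformly in $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\mathcal A$ so that $m_i>\kappa_i+\eta/2$ on its closure. Let $\mathcal N_i$ be a thin closed neighborhood of $\{(a,b_i(a,\kappa)):a\in\overline{\mathcal A},\ \kappa\le\kappa_i+\eta/2\}$ in $\overline{\mathcal A}\times\C$. Suppose that $(a,b)\in\mathcal N_i$, that $b$ is an eigenvalue, and that $n$ is large. By Lemma \ref{le:zeros} and compactness, the zeros of $S_b$ form two clusters, one near each arc, at a fixed distance from each other. If $k$ zeros lie near the short arc, we call $(i,k)$ the \emph{label} of $b$. The label is locally constant on the set of such pairs, and $b-b_i(a,k/n)\to0$ uniformly.

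\emph{Each label occurs at most once.} Otherwise there is a sequence of degrees with eigenvalues $b\ne\tilde b$ having the same $a$ and the same label. Passing to a subsequence, $b$ and $\tilde b$ have a common limit, with potential $U$. Let $S,\tilde S$ be the two Heun polynomials and let $W=\prod(t-a_i)^{\alpha_i}$. From (\ref{heun}),
\begin{equation}\label{wr}
\Big(\frac{S'}S-\frac{\tilde S'}{\tilde S}\Big)(t)=\frac{e_n(\tilde b-b)}{(WS\tilde S)(t)}\int_{a_j}^t\frac{WS\tilde S}{A}\,ds .
\end{equation}
Let $c$ be the value of $U$ on the long arc. For small $\delta>0$, let $\gamma_\delta$ be the level curve $U=c+\delta$ surrounding that arc. For $t\in\gamma_{2\delta}$, we integrate from $a_j$ to $\gamma_\delta$, then along $\gamma_\delta$, and then along a gradient line of $U$ to $t$.

On the first two parts $|S\tilde S|\le e^{2n(c+\delta+o(1))}$, whereas $|S\tilde S|(t)=e^{2n(c+2\delta+o(1))}$. On the last part $(S\tilde S)'/(2nS\tilde S)\to\sqrt R$ uniformly. By Laplace's method, the right side of (\ref{wr}) equals
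\[
\frac{e_n(\tilde b-b)}{2n}\Big(\frac1{A(t)\sqrt{R(t)}}+o(1)\Big)
\]
uniformly on $\gamma_{2\delta}$. By (\ref{period}) its integral over $\gamma_{2\delta}$ is nonzero. The integral of the left side vanishes because the labels agree. This is a contradiction.

\emph{Holomorphic branches.} For $k\le n\kappa_i$, the set of $a\in\mathcal A$ at which the label $(i,k)$ occurs is open and closed. Let $I_{i,n}$ consist of those $k$ for which this set is $\mathcal A$. The corresponding eigenvalue is continuous in $a$, and by uniqueness its multiplicity is constant.

For real $a_1<a_2<a_3$, the operator $H_n(a)$ is symmetric for the weight $\prod|t-a_i|^{\alpha_i-1}$ on $(a_1,a_2)$, so its eigenvalues are simple. Its discriminant is therefore not identically zero. Thus the multiplicity is one and the branch is holomorphic. This proves Items 1--3.

\emph{Almost all labels occur.} Let $\nu$ be a weak limit of the normalized eigenvalue counting measures of $H_n(a^0)$. It is supported on $\Gamma(a^0)$. Applying the above for every $\eta$, we obtain $\nu\le d\kappa$ on each arc, away from $b_*$. The three measures $d\kappa$ have total mass one, so it suffices to show that $\nu(\{b_*\})=0$.

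Take $a_1=0$. Computing traces of powers from (\ref{tridiag}) gives, as in \cite{ST},
\[
C_\nu(b)=\int_0^1\frac{d\tau}{\sqrt{(b-(a_2+a_3)\tau^2)^2+4a_2a_3\tau^2(1-\tau^2)}}\qquad\mbox{for large }b .
\]
The quartic in $\tau$ has leading coefficient $(a_2-a_3)^2$. Its roots are simple and differ from $0$ and $1$ unless $b\in\{0,a_2,a_3,a_2+a_3\}$. So the integral continues analytically along every path avoiding these four points. Hence the logarithmic potential of $\nu$ stays bounded along a path that reaches $b_*$ through the connected set $\C\setminus\Gamma(a^0)$. An atom at $b_*$ would make it tend to $-\infty$.
\end{proof}

\section{The spectrum of the finite sections}\label{sec:3}

This section has two independent parts. The first determines the limit distribution on a triangle. The second concerns interpolation on an arbitrary convex body and does not use Heun polynomials.

\subsection{The problem on a triangle}

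Let $K$ be a triangle with vertices $v_1,v_2,v_3$ and with the Jacobi weight $w=\prod\xi_i^{\alpha_i-1}$, $\alpha_i>0$. Every complex affine multiplier whose range has interior points reduces to $z=\sum\xi_iv_i$ on its range. Let $D$ be the open disc bounded by the circumcircle of $K$, and put
\[
V(\lambda)=\prod_i(\lambda-v_i),\qquad a_i(\lambda)=\frac1{\lambda-v_i}.
\]
For $\lambda\in D$ the triple $a(\lambda)$ is non-collinear. Since $a_i(\lambda)$ is a positive multiple of $\overline{\lambda-v_i}$, the point $0$ lies in $\Delta_{a(\lambda)}$ exactly when $\lambda\in K$. The same holds for the interiors and for corresponding sides. We abbreviate
\[
m_i(\lambda)=m_i(a(\lambda)),\qquad h_i(\lambda,\kappa)=U_{a(\lambda),i,\kappa}(0),\qquad J(\lambda,\kappa)=J(a(\lambda),\kappa).
\]

\begin{theorem}\label{th:tri}
For every triangle and every Jacobi weight, the following facts hold.
\begin{enumerate}
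\item The measures $\mu_n$ converge weakly to a probability measure $\mu_K$ that does not depend on $\alpha_1,\alpha_2,\alpha_3$. It is determined by
\begin{equation}\label{main}
\int\log|\lambda-z|\,d\mu_K(z)=\log|V(\lambda)|+2\sum_{i=1}^3\int_0^{m_i(\lambda)}h_i(\lambda,\kappa)\,d\kappa,\qquad\lambda\in D .
\end{equation}
\item The support of $\mu_K$ is $K$. Hence the spectra of $M_n[z]$ converge to $K$ in the Hausdorff metric.
\item Every boundary point other than a vertex has a neighborhood in $K$ on which $\mu_K$ has a continuous positive density. Hence $\mu_K\ne\omega_K$ and $\liminf\Lambda_n^{1/n}>1$.
\item If $|v_1-v_2|=|v_1-v_3|$ and the angle at $v_1$ is acute, then $\mu_K$ gives positive mass to the axis of symmetry through $v_1$. If also $\alpha_2=\alpha_3$, there is $c>0$ such that, for all large $n$, at least $cn^2$ eigenvalues (with multiplicity) lie exactly on this axis, and $\Lambda_n=\infty$.
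\end{enumerate}
\end{theorem}

\subsubsection{Factorization of the characteristic polynomial}

It is classical that products of Heun polynomials are orthogonal polynomials on the simplex; see \cite{KMT}, and \cite{Il} for recent related work. The Lam\'e case was used to study quadratic divisors of harmonic polynomials in \cite{AK}. We draw from this structure the following identity.

\begin{proposition}\label{pr:det}
For $\lambda\notin\{v_1,v_2,v_3\}$,
\begin{equation}\label{det}
\det(\lambda-M_n[z])=V(\lambda)^{d_n}\prod_bS_b(0),
\end{equation}
where $b$ runs over the $n+1$ eigenvalues of $H_n(a(\lambda))$, with multiplicity.
\end{proposition}

\begin{proof}
Put $\phi_\theta=\sum_i\xi_i\prod_{j\ne i}(\theta-a_j)$. We prove that
\begin{equation}\label{det2}
\det M_n[\phi_\theta]=\prod_bS_b(\theta).
\end{equation}
For $\theta=0$ and $a=a(\lambda)$ we have $\phi_0=(\lambda-z)/V(\lambda)$, so (\ref{det}) follows.

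Both sides of (\ref{det2}) are polynomials in $(a,\theta)$, so we may take $a_1<a_2<a_3$ real. The formulas $\xi_i=(a_i-t_1)(a_i-t_2)/A'(a_i)$ map $(a_1,a_2)\times(a_2,a_3)$ bijectively onto the interior of $K$. They identify $\Pi_m$ with the symmetric polynomials of degree at most $m$ in each of $t_1,t_2$. Moreover $\phi_\theta=(\theta-t_1)(\theta-t_2)$. The weighted area element becomes a multiple of
\[
(t_2-t_1)\varpi(t_1)\varpi(t_2)\,dt_1dt_2,\qquad \varpi(t)=\prod|t-a_i|^{\alpha_i-1}.
\]

The operator $H_n(a)$ is symmetric for the weight $\varpi$ on each of the two intervals. So the functionals $f\mapsto\int_{a_1}^{a_2}fS_b\varpi$ and $f\mapsto\int_{a_2}^{a_3}fS_b\varpi$ both annihilate the range of $H_n(a)-b$. This range has codimension one, and hence the functionals are linearly dependent. Their tensor product therefore vanishes on antisymmetric polynomials of degree at most $n$ in each variable. For $r\in\Pi_{n-1}$, the product $(t_2-t_1)r$ is such a polynomial. Thus $Y_b=S_b(t_1)S_b(t_2)$ is orthogonal to $\Pi_{n-1}$.

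The $n+1$ polynomials $Y_b$ are linearly independent, because the $S_b$ are. If $S_b(\theta)=0$, then $Y_b=\phi_\theta p$ with $p\in\Pi_{n-1}$, and $p$ lies in the kernel of $M_n[\phi_\theta]$. So the determinant vanishes at $\theta$ to an order at least equal to the number of such $b$. Each $S_b$ has simple zeros, and hence the right side of (\ref{det2}) divides the left side. Both are monic of degree $n(n+1)$ in $\theta$.
\end{proof}

\subsubsection{Two transversality properties}

Lemma \ref{le:zeros} controls a factor $S_b(0)$ only when $0$ is off the limiting support. The next lemma shows that this happens often enough.

\begin{lemma}\label{le:trans}
\begin{enumerate}
\item Fix $i$, $\kappa\in(0,1)$, one of the two arcs, and $s$. The function $\lambda\mapsto t(a(\lambda),\kappa,s)$ does not vanish identically on any component of $\{\lambda\in D:m_i(\lambda)>\kappa\}$. Consequently $J(\cdot,\kappa)$ in (\ref{kink}) is never constant, and $0$ lies in the support only for a null set of such $\lambda$.
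\item The relatively closed set $E=\{\lambda\in D:0\in T_{a(\lambda)}\}$ has empty interior.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Item 1.} We first show that $\lambda\mapsto(m_1,m_2)$ is injective on $D$, by a standard welding argument (compare \cite{St}). By Item 1 of Lemma \ref{le:crit}, the two sides of each leg of $T_a$ carry the same harmonic measure. Consider the conformal map of $\{|\zeta|>1\}$ onto $\C\setminus T_a$ that fixes infinity and sends $1$ to $a_1$. Its boundary identifications depend only on $m_1,m_2,m_3$ and on the orientation of $a$, which is constant on $D$.

So if $\lambda$ and $\lambda'$ give the same masses, we obtain a homeomorphism of the plane that is conformal off three analytic arcs and sends $a(\lambda)$ to $a(\lambda')$. Such a map is affine. Since $(a_1-a_2)/(a_1-a_3)$ is a M\"obius function of $\lambda$, we get $\lambda=\lambda'$. By invariance of domain, no $m_i$ has a local maximum in $D$.

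Next we show that $m_r(\lambda)\to1$ as $\lambda\to v_r$. After a similarity, $a_r=1$ and the other two poles tend to $0$. The Green function $G=U-U(b_*)$ of $T_a$ is at most $\log12$ on $|t|\le2$, because $T_a$ has capacity at least $1/4$. Hence
\[
\iint_{|t|\le2}|R|=\iint_{|t|\le2}|\nabla G|^2\le2\pi\log12 .
\]
Fatou's lemma forces $b_*\to0$. The $r$-th leg thus runs from $1$ to a point near $0$, inside a triangle that collapses to $[0,1]$. Therefore $\liminf m_r\ge\pi^{-1}\int_0^1(t(1-t))^{-1/2}dt=1$.

Suppose now that $t(a(\lambda),\kappa,s)\equiv0$ on a component $\Omega$. Then $\Omega\subset K$ by Item 2 of Lemma \ref{le:crit}. We have $m_i=\kappa$ on $\partial\Omega\cap D$, so a maximizing sequence for $m_i$ in $\Omega$ must accumulate at a vertex. Since $m_i\to0$ at the other two vertices, this vertex is $v_i$. But then $\Omega$ contains all points of $D$ near $v_i$, and some of these are outside $K$. This is a contradiction.

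The consequences follow from Item 4 of Lemma \ref{le:crit}. Indeed, the zeros of $b_i(a(\lambda),\kappa)$, the endpoint of the short arc, are isolated. Away from them the exceptional set is locally $\{\im J=0\}$ with $J$ nonconstant.

{\bf Item 2.} We claim that $Z=\{\lambda\in D:b_*(a(\lambda))=0\}$ is finite. Translate so that $\sum v_i=0$. Let $\wp$ and $\zeta$ be the Weierstrass functions with $\wp'^2=4V(\wp)$, with periods $\omega_1,\omega_2$ and quasi-periods $\eta_1,\eta_2$. If $b=0$, the substitution $\lambda=\wp(u_0)$, $t=1/(\lambda-\wp(u))$ gives
\[
\pm\sqrt R\,dt=\frac{\wp'(u_0)\,du}{\wp(u)-\wp(u_0)}=\big(\zeta(u-u_0)-\zeta(u+u_0)+2\zeta(u_0)\big)du .
\]
The periods of this differential are $2(\zeta(u_0)\omega_j-\eta_ju_0)$ modulo $2\pi\ima$. If $b=b_*$, they are purely imaginary, because the doubled legs generate the homology of the torus. Write $u_0=r_1\omega_1+r_2\omega_2$ with $r_1,r_2$ real. By Legendre's relation the condition becomes $\zeta(u_0)=r_1\eta_1+r_2\eta_2$. This is the equation for the critical points of the Green function of the torus, and Lin and Wang \cite{LW} proved that it has at most five solutions. The claim follows.

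Let $b=b_*$. In the interior of $\Delta_a$, the integral $\psi(t)=\int_{b_*}^t\sqrt R$ is defined up to sign. On each of the three regions cut out by $T_a$ we have $G=|\re\psi|$. On $T_a$, the number $|\psi(t)|/\pi$ is the mass between $b_*$ and $t$.

The point $b_*$ solves the equations $\re\int_b^{a_r}\sqrt R\,dt=0$, $r=1,2$. The $b$-derivatives of these two integrals are proportional to half-periods that are linearly independent over the reals. So $b_*$ is real-analytic in $a$, and $\Phi(\lambda)=\psi(0)^2$ is real-analytic in the interior of $K$. By the preceding paragraph, $\Phi(\lambda)\in(-\infty,0]$ exactly on $E$, and $\Phi(\lambda)=0$ exactly on $Z$.

If $E$ had interior points, then $\im\Phi$ would vanish identically. Since $Z$ is finite, we would have $\Phi\le0$ throughout the interior of $K$. Being closed in $D$, the set $E$ would contain the open sides of $K$. This contradicts Item 2 of Lemma \ref{le:crit}.
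\end{proof}

\subsubsection{Identification of the limit distribution}

\begin{proof}[Proof of Theorem \ref{th:tri}]
{\bf Item 1.} Let $\mu$ be a weak limit of a subsequence of $\mu_n$, and let $v$ be its potential. Along this subsequence $d_n^{-1}\log|\det(\lambda-M_n[z])|\to v$ in $L^1_{\rm loc}$. Let $u$ be the right side of (\ref{main}); it is continuous on $D$. It suffices to prove $v=u$ on $D$, because $v$ is harmonic in the connected set $\C\setminus K$, which meets $D$.

Fix $\lambda_0\in D$ and a small $\eta>0$. Apply Lemma \ref{le:branch} at $a(\lambda_0)$. On a small disc $D_0$ about $\lambda_0$, identity (\ref{det}) becomes
\begin{equation}\label{fact}
\det(\lambda-M_n[z])=V(\lambda)^{d_n}\,G_n(\lambda)\prod_i\prod_{k\in I_{i,n}}F_{i,k}(\lambda).
\end{equation}
Here $F_{i,k}$ is the value at $0$ of the Heun polynomial with eigenvalue $b_{i,k}(a(\lambda))$. The function $G_n$ is the product of the remaining $(3\eta+o(1))n$ factors. It is holomorphic, being a symmetric function of the remaining eigenvalues.

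The subharmonic functions $n^{-1}\log|F_{i,k}|$ are uniformly bounded above. If $k/n\to\kappa$, they tend to $h_i(\lambda,\kappa)$ at each $\lambda$ for which $0$ is off the support, by Lemma \ref{le:zeros}. This covers almost every $\lambda$, by Lemma \ref{le:trans}; for $\kappa=0$ the exceptional set is a side of $K$. By compactness of families of subharmonic functions, the convergence holds in $L^1_{\rm loc}(D_0)$, and $h_i(\cdot,\kappa)$ is subharmonic. Since $h_i$ is continuous, the convergence is uniform in $k$. Summing over $k$, we obtain on $D_0$
\begin{equation}\label{split}
v=\log|V|+2\sum_i\int_0^{\kappa_i}h_i(\cdot,\kappa)\,d\kappa+\varrho,\qquad \varrho=\lim d_n^{-1}\log|G_n| .
\end{equation}

The function $\varrho$ is subharmonic. All the zeros of the Heun polynomials lie in $\Delta_a$, so $\varrho\le C\eta$ with $C$ independent of $\eta$. Letting $\eta\to0$ gives $v(\lambda_0)\le u(\lambda_0)$.

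Suppose that $\lambda_0\notin E$. For small $\eta$ and $D_0$, the polynomials contributing to $G_n$ have all their zeros close to $T_{a(\lambda_0)}$, hence at a distance from $0$ bounded below independently of $\eta$. Then $\varrho$ is harmonic and $|\varrho|\le C\eta$, so $v(\lambda_0)=u(\lambda_0)$. Finally, $D\setminus E$ is dense by Lemma \ref{le:trans}, and $v$ is upper semicontinuous. Thus $v\ge u$ on all of $D$.

{\bf Item 2.} Taking Laplacians in (\ref{split}),
\begin{equation}\label{lap}
\mu_K\ge\frac1\pi\sum_i\int_0^{\kappa_i}\Delta h_i(\cdot,\kappa)\,d\kappa\quad\mbox{on }D_0 .
\end{equation}
Equality holds if $\lambda_0\notin E$ and $\eta,D_0$ are small.

Let $\lambda_0\notin E$ be an interior point of $K$. We claim that $0$ lies on some long arc. Otherwise the increment of $\arg t$ along the $i$-th long arc is independent of $\kappa\in[0,m_i]$. Orient the three long arcs cyclically. For $\kappa=0$ the three increments add up to $\pm2\pi$, because $0$ is inside $\Delta_a$. For $\kappa=m_i$ they add up to $0$, because each leg is traversed once in each direction. This proves the claim.

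So $0$ lies on a long arc with $0<\kappa_0<m_i(\lambda_0)$. The function $J(\cdot,\kappa_0)$ is nonconstant and is real at $\lambda_0$. In any given neighborhood of $\lambda_0$, the function $\im J(\cdot,\kappa)$ therefore changes sign for all $\kappa$ near $\kappa_0$. By (\ref{kink}) and (\ref{lap}), $\lambda_0\in\supp\mu_K$. Such points are dense in $K$.

{\bf Item 3.} Let $\lambda_0$ lie on the open side $v_jv_l$. By Item 2 of Lemma \ref{le:crit}, the only support containing $0$ is the segment $[a_j,a_l]$, which corresponds to the index $i$ and $\kappa=0$. So equality holds in (\ref{lap}), and only this $i$ and small $\kappa$ contribute. By (\ref{kink}), $\Delta h_i(\cdot,\kappa)$ is the measure $2\pi|dJ|$ on the curve $\im J(\cdot,\kappa)=0$. For the arcsine measure $\sigma$ we have
\[
J(\lambda,0)=\frac2\pi\arcsin\sqrt{\frac{\lambda-v_l}{v_j-v_l}},\qquad
\partial_\kappa J(\lambda_0,0)=-\int_{a_j}^0\frac{d\sigma(t)}{t-a_i}\Big/\int_{a_j}^{a_l}\frac{d\sigma(t)}{t-a_i}.
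\]
The second formula follows from $\partial_b\sqrt R=-\sqrt R/(2(t-b))$.

The first formula shows that $\partial_\lambda J\ne0$. So near $\lambda_0$ the measure $\mu_K$ is the image of $2\,d\kappa\,ds$, $\kappa\ge0$, under the map $(\kappa,s)\mapsto\lambda$ defined by $J(\lambda,\kappa)=s$. Along $[a_j,a_l]$ the argument of $t-a_i$ is strictly monotone and varies by less than $\pi$. Hence the integrals over $[a_j,0]$ and $[0,a_l]$ are linearly independent over the reals, and $\partial_\kappa J(\lambda_0,0)$ is not real.

The map is therefore a local diffeomorphism, and it takes $\kappa=0$ to the side. This gives the continuous positive density. The density of $\omega_K$ is unbounded near $\lambda_0$, so $\mu_K\ne\omega_K$. By the theorem of \cite{BBW}, no subsequence of $\Lambda_n^{1/n}$ tends to $1$.

{\bf Item 4.} Take $v_1$ real, $v_3=\bar v_2$ and $\re v_2<v_1$. Let $\lambda_0<v_1$ be real and close to $v_1$. Then $a_1<0<\re a_2$ and $a_3=\bar a_2$, and the segment $[a_2,a_3]$ is seen from $0$ under an acute angle. By uniqueness and symmetry, $b=b_1(a,\kappa)$ is real and the short arc is $[a_1,b]$.

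We claim that $b_*>0$. It suffices to show that $[a_2,a_3]$ is not seen from $b_*$ under an acute angle. After a real affine change of $t$, we have $a_{2,3}=\pm\ima$ and $a_1>b_*>0$, and we must exclude $b_*>1$. On the segment $t=b_*+\tau(\ima-b_*)$, $0<\tau<1$,
\[
R\,dt^2=\frac{\tau}{1-\tau}\,\frac{(b_*-\ima)^2}{(t+\ima)(a_1-t)}\,d\tau^2 .
\]
If $b_*>1$, then $\varphi=\arg(b_*+\ima)<\pi/4$. Also $\arg(t+\ima)\in[\varphi,\pi/2]$ and $\arg(a_1-t)\in(-\varphi,0]$. So the coefficient of $d\tau^2$ has its argument in $(-\pi,0)$, and its square root has a real part of constant sign. This contradicts $\re\int_{b_*}^{\ima}\sqrt R\,dt=0$, and the claim follows.

We return to the original variable. For some $\kappa_0<m_1(\lambda_0)$, the point $0$ is an inner point of the short arc. For real $\lambda$ near $\lambda_0$ and $\kappa$ near $\kappa_0$, the number $J(\lambda,\kappa)=\sigma([a_1,0])$ is real. By Lemma \ref{le:trans} there are real $\lambda_1,\lambda_2$ near $\lambda_0$ and $\delta>0$ such that
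\[
|J(\lambda_1,\kappa)-J(\lambda_2,\kappa)|\ge2\delta\quad\mbox{for }|\kappa-\kappa_0|\le\delta .
\]
By (\ref{kink}) and (\ref{lap}), $\mu_K([\lambda_1,\lambda_2])>0$.

Now let $\alpha_2=\alpha_3$, and let $k\in I_{1,n}$ with $|k/n-\kappa_0|\le\delta$. For real $\lambda$, the Heun polynomial with label $(1,k)$ is real, by Item 2 of Lemma \ref{le:branch}. Let $N(\lambda)$ be the number of its zeros in the interval $(a_1,0)$. Since $R<0$ on $(a_1,b)$, Sturm comparison on compact subintervals gives $N(\lambda)\ge nJ(\lambda,k/n)-o(n)$. Lemma \ref{le:zeros} gives the opposite inequality.

The zeros are simple and avoid $a_1$. Hence $N(\lambda)$ changes only at zeros of $F_{1,k}$, and by at most one at each of them. So $F_{1,k}$ has at least $\delta n$ real zeros for large $n$. Summing over $k$ in (\ref{fact}) gives $cn^2$ real eigenvalues. Either two of them coincide, or more than $n$ distinct nodes lie on a line. In both cases $\Lambda_n=\infty$.
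\end{proof}

\subsection{Generalization: interpolation on an arbitrary convex body}

No factorization is available for a general convex body. Instead we show that the eigenvalues always leave a hole at the boundary.

\begin{theorem}\label{th:conv}
Let $K\subset\C$ be any convex body and let $w=1$. Then $\Lambda_n\ge\exp(n^{1/700})$ for all sufficiently large $n$.
\end{theorem}

In this subsection $\|\cdot\|$ is the norm of $L^2(K)$, and $O_k=\Pi_k\ominus\Pi_{k-1}$. We write $\rho$ for the distance to $\partial K$. The positive constants $c,C$ depend only on $K$.

\begin{lemma}\label{le:shift}
Let $0\le m\le n$ and $f\in\bigoplus_{|k-n|\le m}O_k$, extended by zero outside $K$. Then
\begin{equation}\label{shift}
\int_{\C}|f(z+h)-f(z)|^2\le Cn(m+1)|h|\,\|f\|^2,\qquad
\int_{\rho\le\delta}|f|^2\le Cn(m+1)\delta\,\|f\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality it suffices to treat a unit vector $q\in O_k$. Let $\Theta$ be a homothety with ratio $r\in(0,1)$ and center in $K$. Then $q\circ\Theta-r^kq\in\Pi_{k-1}$. So $q_\Theta=r\,q\circ\Theta$ satisfies $\langle q_\Theta,q\rangle=r^{k+1}$ and $\|q_\Theta\|^2=\int_{\Theta K}|q|^2\le1$. Consequently both $\|q_\Theta-q\|^2$ and $\int_{K\setminus\Theta K}|q|^2$ are at most $2(k+1)(1-r)$.

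Let $K$ contain a closed disc of radius $r_0$, and center $\Theta$ at its center. Then $\rho\ge(1-r)r_0$ on $\Theta K$, which gives the second bound. For the first we may assume $|h|<r_0$, and we take $1-r=|h|/r_0$. Then $\Theta'=\Theta+h$ is also a homothety with center in $K$, and
\[
\int_{\Theta K}|q(z+h)-q(z)|^2=\|q_{\Theta'}-q_\Theta\|^2 .
\]
The rest of the integral is controlled by the masses of $q$ outside $\Theta K$ and $\Theta'K$.
\end{proof}

We also use the classical inequalities
\begin{equation}\label{markov}
\|f\|_{L^2(\partial K)}\le Cn\|f\|,\qquad\|\nabla f\|\le Cn^2\|f\|,\qquad\max_K|f|\le Cn^2\|f\|\qquad(f\in\Pi_{2n}).
\end{equation}
Their constants depend only on the inradius and the diameter. The first follows from (\ref{shift}) as $\delta\to0$. The second follows on writing $\langle\partial q,r\rangle$, for $q\in O_k$ and $r\in\Pi_{k-1}$, as a boundary integral. The third follows from Markov's inequality on convex bodies \cite{Wi}.

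\medskip
\begin{proof}[Proof of Theorem \ref{th:conv}]
Put $L=n^{1/650}$, $\epsilon=L^2/n^2$ and $\ell=n^{-1/16}$.

{\bf Step 1: choice of coordinates.} Take a point where $\partial K$ is twice differentiable. After a rigid motion it is the origin and $K\subset\{y\ge0\}$. The lower boundary is a convex graph $y=f(x)$, with $f(x)\le Cx^2$ for $|x|\le c$. We call $n$ \emph{curved} if $f(\pm\ell)\ge n^{-1/2}$, and \emph{flat} otherwise.

If $n$ is flat, say $f(\ell)<n^{-1/2}$, the measure $f''$ has mass at most $Cn^{-1/2}/\ell$ on $[0,3\ell/4]$. By the weak type inequality for the maximal function, some $x_0\in[\ell/4,\ell/2]$ satisfies $f''([x_0-s,x_0+s])\le Cn^{-3/8}s$ for all $s\le\ell/4$. We translate the corresponding boundary point to the origin, and shear so that its tangent is $y=0$. In the new coordinates
\begin{equation}\label{flat}
f(x)\le Cn^{-3/8}x^2\quad\mbox{for }|x|\le\ell/4 .
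\end{equation}
The bound $f(x)\le Cx^2$ for $|x|\le c$ persists, because $x_0$ and the old slope at $x_0$ are $O(\ell)$. Areas are unchanged, and distances change by bounded factors.

In both cases $\rho\le y$. We put $B(T)=\{z\in K:|x|\le T/n,\ y\le T^2/n^2\}$.

{\bf Step 2: two auxiliary facts.} For $\sqrt n\le m\le n$ there is a polynomial $\chi_m$ of degree less than $m$ such that, on $K$,
\begin{equation}\label{cut}
1-Cm^2(x^2+y)\le\chi_m\le1,\qquad 0\le\chi_m\le e^{-cL}\ \mbox{ outside }B(Ln/m),
\end{equation}
and $\chi_m\ge0$ everywhere. Indeed, let $|x|,\sqrt y\le r$ on $K$. For odd $k$, the formula $P(r\sin\theta)=\sin k\theta/(k\sin\theta)$ defines an even polynomial. Take $\chi_m=(P(x)P(\sqrt y))^{2j}$, where $k$ is the least odd integer above $3rm/L$ and $j=\lfloor m/(3k)\rfloor$. The first two derivatives of $\chi_m$ are $O(n^Ce^{-cL})$ outside $B(Ln/m)$. We call quantities of this size \emph{negligible}.

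Secondly, for $T=L^3$ and $p\in\Pi_n$,
\begin{equation}\label{nik}
|p|^2\le CTn^3\|p\|^2\quad\mbox{on }B(T).
\end{equation}
To see this, note that $p(x,Cx^2+s)$ is bounded by $Cn^2\|p\|$ on a fixed rectangle $|x|\le c$, $0\le s\le c$. The Bernstein--Walsh inequality in each variable bounds $p(TX/n,T^2Y/n^2)$ by $e^{CT}\|p\|$ for complex $|X|,|Y|\le4$. A Taylor polynomial of degree $O(T)$ therefore approximates this function within $e^{-T}\|p\|$ for $|X|,|Y|\le1$. The rescaled set $B(T)$ is convex and contains a fixed disc. Applying the last inequality of (\ref{markov}) on it gives $|p|^2\le CT^4(n/T)^3\|p\|^2$, which is (\ref{nik}).

We shall show that $B(L)$ contains no eigenvalue for large $n$. Then $\chi_n$ gives $\Lambda_n\ge e^{cL}$, and the theorem follows.

{\bf Step 3: localization.} Suppose that $\lambda\in B(L)$ is an eigenvalue with unit eigenvector $p$. By (\ref{eig}), $q=(z-\lambda)p$ lies in $O_n$, and $\int y|p|^2\le\epsilon$. By (\ref{shift}),
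\begin{equation}\label{half}
\|q\|^2\le2\int_{y\ge c/n}|q|^2\le Cn\epsilon,\qquad\int_{y\le2\epsilon}|q|^2\le Cn\epsilon\|q\|^2\le CL^4n^{-2}.
\end{equation}
At least half of the mass of $|p|^2$ lies in $y\le2\epsilon$. By (\ref{half}), the part of this layer where $|x|\ge L^3/n$ carries mass $O(L^{-2})$. By (\ref{nik}), the part where $x$ is within $L^{-6}/n$ of the abscissa of $\lambda$ carries mass $O(L^{-1})$. Hence
\begin{equation}\label{low}
\int_{B'}|q|^2\ge cL^{-12}n^{-2},\qquad B'=\{z\in K:|x|\le L^3/n,\ y\le2\epsilon\}.
\end{equation}

{\bf Step 4: the curved case.} From (\ref{half}) and (\ref{low}) we get $\|q\|^2\ge cL^{-14}/n$. On the other hand, $y<n^{-1/2}$ implies $|x|\le\ell$ on $K$. So $|z-\lambda|^2\le Cn^{7/8}y$ wherever $y\ge c/n$. The first inequality of (\ref{half}) now gives $\|q\|^2\le CL^2n^{-9/8}$. This is a contradiction for large $n$.

{\bf Step 5: the flat case.} Put $m=\lfloor n^{7/8}\rfloor$, $N=B(Ln/m)$ and $g=\chi_mq$. Then $g\in\bigoplus_{|k-n|\le m}O_k$. On $N$ we have $|z-\lambda|\le CL/m$ and $y\le L^2/m^2$. Outside $N$, the function $g$ and its first two derivatives are negligible. Therefore, using (\ref{shift}) for the second bound,
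\begin{equation}\label{gb}
\|yg\|\le\frac{CL^3}{nm^2},\qquad\|g\|^2\le Cnm\int y|g|^2\le\frac{CL^4}{nm}.
\end{equation}
Let
\[
F=\partial_y(y\,\partial_yg)=\partial_y^2(yg)-\partial_yg .
\]
Write $F=F_1+F_2$, where $F_2$ is the projection of $F$ on $\Pi_{n-m-1}$. Lemma \ref{le:shift} applies to $F_1$.

For $r\in\Pi_{n-m-1}$ we have $g\perp\partial_y(y\,\partial_yr)$. So, with $\nu$ the outer normal,
\[
\langle F,r\rangle=\int_{\partial K}y\,(\bar r\,\partial_yg-g\,\partial_y\bar r)\,\nu_y .
\]
By (\ref{flat}), $y\le y_0:=CL^2n^{-17/8}$ on $\partial K\cap N$. By (\ref{markov}) and (\ref{gb}), and up to a negligible term,
\[
\|F_2\|\le Cy_0n^4\|g\|\le CL^4n^{15/16}.
\]

Next, let $\mathcal S$ be the average of the translations $z\mapsto z+\ima h$, $0<h<h_0=c/(nm)$, with a smooth density at that scale. It acts on functions extended by zero outside $K$. For small $c$, (\ref{shift}) gives $\|F_1-\mathcal SF_1\|\le\|F_1\|/2$. For $z\in N$ the translates stay in $K$, so we may integrate by parts in $h$. For $z\in K\setminus N$, the value $\mathcal SF(z)$ is negligible. Thus, again up to a negligible term,
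\[
\|\mathcal SF\|\le C\big(h_0^{-2}\|yg\|+h_0^{-1}\|g\|\big)\le CL^3n .
\]
It follows that $\|F_1\|\le2\|\mathcal SF\|+2\|F_2\|\le CL^3n$.

Let $Y=L^{21}/n^2$, and let $Q$ be the rectangle $|x|\le L^3/n$, $0\le y\le Y$. Applying the second bound of (\ref{shift}) to $F_1$, we get
\[
\int_{Q\cap K}|F|^2\le CnmY\|F_1\|^2+2\|F_2\|^2\le CL^{27}n^{15/8}.
\]
The set $Q\setminus K$ has height at most $y_0\le n^{-2}$. On each vertical line, the one-dimensional Nikolskii and Bernstein--Walsh inequalities bound $|F|$ there by $Cn$ times its $L^2$ norm on the chord of $K$. So this set contributes at most $Cy_0n^2\|F\|^2\le CL^8n^{15/8}$. Hence $\int_Q|F|^2\le CL^{27}n^{15/8}$.

Finally, $\partial_yg=y^{-1}\int_0^yF$. The inequalities of Poincar\'e and Hardy on vertical segments give
\[
\int_Q|g|^2\le C\int_{Q\cap\{y\ge Y/2\}}|g|^2+CY^2\int_Q|F|^2 .
\]
The first integral on the right is at most $C(L^3/n)^2\epsilon/Y$. Thus
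\[
\int_Q|g|^2\le CL^{-13}n^{-2}+CL^{69}n^{-17/8}=o(L^{-12}n^{-2}),
\]
because $81/650<1/8$. Since $B'\subset Q$ and $\chi_m\ge1/2$ on $B'$, this contradicts (\ref{low}).
\end{proof}

\section{Conclusions}\label{sec:4}

For the multiplier $z$ on a triangle with a Jacobi weight, the two forms of spectral reconstruction considered in \cite{Mo,SC} have different answers. The spectra converge to the range, but their distribution is the measure (\ref{main}) rather than $\omega_K$. On every convex body with constant weight, the eigenvalues are asymptotically unstable interpolation nodes, so some modification of them, such as the refinement in \cite{VR}, is necessary at high degree.

Several questions remain open. We do not know whether a limit distribution exists on other polygons, or on a triangle with a general weight. We have not determined whether $\mu_K$ has a singular part when the triangle is scalene. The exponent $1/700$ has not been optimized, and we do not know whether the Lebesgue constants grow exponentially on every convex body.

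\end{document}
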